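# Optimal Cross-Talk for Safe Sequential Testing with Arbitrarily Many Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime-valid tests for stratified count data are known to collect log evidence within $O(\log m)$ of an oracle after $m$ blocks, provided the number of strata is fixed. We give a guarantee for any number of strata and any pattern of arrivals. A single test martingale comes within $O(\sqrt m)$ of the best common betting rule for the strata, even if that rule is tuned to the true parameters. This order is optimal. For $K$ strata of $L$ blocks each, we determine up to constants, for all $K$ and $L$, the price of competing with an oracle who knows the parameters up to relabelling. This yields a formula for the minimax regret of test martingales under every cross-talk hypothesis that treats the strata symmetrically.

## 1 INTRODUCTION

Matched studies and multi-centre trials often have many strata with few observations each. A sequential test that learns every stratum separately then spends most of its data on learning. Turner and Grünwald (2023), henceforth TG, built anytime-valid conditional independence tests for stratified $2\times2$ tables. Their Theorem 2.1 bounds by $O(\log m)$ the *regret*, that is, the shortfall in expected log evidence relative to an oracle who knows all success rates. The proof pays a logarithm for each stratum, so for small strata the bound is linear in $m$. TG propose *cross-talk*, such as sharing an odds ratio or a control rate between strata, and leave open how much it lowers the regret.

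We determine how much cross-talk can achieve when there are many strata. In Section 2 we construct a test martingale that learns the whole population of stratum parameters, so that no form of cross-talk has to be specified. It keeps the guarantee of TG, and it attains the regret of two informed oracles up to $O(\sqrt m)$, uniformly in the number of strata. For strata of equal, bounded size the excess is $O(\log m)$, however many strata there are. Section 3 gives matching lower bounds.

**E-Processes** An *e-variable* is a nonnegative statistic with expectation at most 1 under every null distribution. As in TG, a *test martingale* is a product $E^{(m)}=\prod_{j\le m}S_j$, where $S_j$ is an e-variable for the $j$-th block, chosen on the basis of the past. By Ville's inequality, rejecting when $E^{(m)}\ge1/\alpha$ has type-I error at most $\alpha$ under optional stopping. Countable convex combinations of test martingales are test martingales. All our optimality statements concern this class.

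**Setting** At time $j$ we are told a stratum $k_j\in[K]$ and observe a block $Y_j$ of $n_a\ge1$ binary outcomes in group $a$ and $n_b\ge1$ in group $b$. Outcomes are independent, with success rates $\theta_k=(\theta_{a,k},\theta_{b,k})\in[0,1]^2$ in stratum $k$. The null hypothesis is that $\theta_{a,k}=\theta_{b,k}$ for all $k$. We write $p_\vartheta$ for the law of one or more blocks with rates $\vartheta$.

A *design* is a fixed sequence $k_1,\dots,k_m$ in which stratum $k$ occurs $m_k\ge1$ times. It is *balanced* if all $m_k$ equal some $L$, whatever the order of arrival. A block has *index* $\ell$ if it is the $\ell$-th of its stratum.

For a law $q$ of one block, let $\mathrm{gro}(q)=\sup_S\mathbf E_q\log S$, where $S$ ranges over e-variables. The regret is
$$R(E;\theta)=\sum_{k=1}^Km_k\,\mathrm{gro}(p_{\theta_k})-\mathbf E_\theta\log E^{(m)}.$$
Every block contributes a nonnegative amount to it. Throughout, $c$ and $C$ are positive constants that depend only on $n_a,n_b$ and may change from line to line.

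**Related Work** TG build on the block e-variables of Turner et al. (2024). In fixed dimension, logarithmic terms in the regret have since been studied by Hao and Grünwald (2026) and Giuffrida et al. (2025). Corenflos (2026) found an iterated-logarithm price of anytime validity in a Gaussian model. Wang et al. (2026) compare e-variables for successive tables, including tables with varying baselines and a common odds ratio. We know of no earlier optimality result for TG's problem that is uniform in $K$.

Our two oracles come from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009), which Ignatiadis et al. (2024) connected to e-values in multiple testing. Orlitsky and Suresh (2015) use similar benchmarks in distribution estimation. Tang and Polyanskiy (2023), Han and Niles-Weed (2024) and Liang and Han (2025) compare permutation mixtures with product laws. We need such a comparison for unequal sample sizes and prove one directly. Mixing over a net is a standard device (Yang and Barron, 1999). Our lower bound uses an idea of Polyanskiy and Wu (2021), which is to perturb a conjugate prior along orthogonal polynomials.

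## 2 E-VARIABLES WITH UNIVERSAL CROSS-TALK

We first turn predictions into bets. Given a block law $q$, let $q^\circ$ minimize the KL divergence $D(q\|\cdot)$ over mixtures of null block laws. Then $S_q=q/q^\circ$, set to zero where $q=0$, is an e-variable, and $\mathbf E_q\log S_q=\mathrm{gro}(q)=D(q\|q^\circ)$ (Grünwald et al., 2024, Theorem 1).

Write $z10$ and $z01$ for two blocks that agree except that their last outcomes in groups $a,b$ are $(1,0)$ and $(0,1)$. Write $\mathrm{kl}$ for the Bernoulli KL divergence.

**Lemma 2.1.** *(i) For block laws $q,q'$, we have $\mathrm{gro}(q)-\mathbf E_q\log S_{q'}\le D(q\|q')$.*

*(ii) For positive $q$ and a positive e-variable $S$,*
$$\mathrm{gro}(q)-\mathbf E_q\log S\ge\sum_z\big(q(z10)+q(z01)\big)\,\mathrm{kl}(\gamma_z\|\hat\gamma_z),$$
*where $\gamma_z=q(z10)/(q(z10)+q(z01))$ and $\hat\gamma_z$ is the same ratio for $S$.*

Part (i) is the known bound of regret by redundancy (see Giuffrida et al., 2025).

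**Two oracles for cross-talk** Call a test martingale *separable* if its bet depends only on the earlier blocks of the current stratum, through one function common to all strata. Let $R^{\rm sep}(\theta)$ be the infimum of $R(E;\theta)$ over separable $E$. The common function may be tuned to $\theta$, so it can exploit a shared odds ratio, a shared control rate, clusters or sparsity.

The second oracle may use the data of all strata in any way, but knows $\theta$ only up to relabelling. With $\theta^\sigma_k=\theta_{\sigma(k)}$, put
$$\bar R(E;\theta)=\frac1{K!}\sum_\sigma R(E;\theta^\sigma),\qquad R^{\rm perm}(\theta)=\inf_E\bar R(E;\theta),$$
where the infimum is over all test martingales. Both oracles know the design.

For a distribution $G$ on $[0,1]^2$, let $f_G=\int p_\vartheta\,dG(\vartheta)$. Let $M_G$ be the separable test martingale that bets $S_{f_G(\cdot|x)}$ in a stratum with history $x$. On $L$ blocks of a stratum with $\vartheta\sim G$, its mean regret is
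$$\rho_L(G)=L\int\mathrm{gro}(p_\vartheta)\,dG(\vartheta)-\sum_{\ell=1}^L\mathbf E_{f_G}\,\mathrm{gro}\big(f_G(\cdot\mid Y^{(\ell-1)})\big).$$
We write $G_\theta$ for the empirical distribution of $\theta_1,\dots,\theta_K$, and $f_{\rm unif}$ for $f_G$ with $G$ uniform.

**A small dictionary** To learn $G_\theta$ cheaply, we dominate every $p_\vartheta$ by a combination of a few fixed laws, with exponentially small waste. These laws describe sampling without replacement.

**Lemma 2.2.** *Let $L\ge2$ be a power of two and $\lambda\in[L]$. There are $d\le CL\lambda$ laws $h_1,\dots,h_d$ for $L$ blocks, and a number $\varepsilon\le Ce^{-\lambda}$ with $\varepsilon=0$ if $\lambda=L$, such that:*

*(i) For every $\vartheta\in[0,1]^2$ there are $\nu_t(\vartheta)\ge0$ with $p_\vartheta\le\sum_t\nu_t(\vartheta)h_t$ pointwise and $\sum_t\nu_t(\vartheta)\le1+\varepsilon$.*

*(ii) If $h$ is any $h_t$ or any $p_\vartheta$, then*
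$$\sum_{\ell=L/2}^{L}\mathbf E_h\,D\big(h(\cdot\mid Y^{(\ell-1)})\,\|\,f_{\rm unif}(\cdot\mid Y^{(\ell-1)})\big)\le C.$$

**Combining the predictors** *Level* $r\ge0$ consists of the blocks with index in $[2^r,2^{r+1})$. A predictor $f$ defines a test martingale $M_{r,f}$ that bets $S_{f(\cdot|x)}$ on these blocks, where $x$ is the history of the stratum, and bets 1 elsewhere. Let $E_r$ be the mixture of the $M_{r,f}$ over the following predictors, built from the dictionaries for $L=2^{r+1}$.

1. For each $\lambda$ and each vector $w$ of $d$ positive integers, the predictor $f_{\lambda,w}\propto\sum_tw_th_t$ has weight $\pi(\lambda,w)=\frac13\,2^{-\lambda}\prod_t\frac1{w_t(w_t+1)}$.
2. For each $\lambda,w$ and integer $i\ge1$, a finite family $\mathcal F(\lambda,w,i)$ shares the weight $\pi(\lambda,w)/(i(i+1))$ equally. Its members let the $w_t$ change stepwise with the index, to follow strata that stop receiving data. It is defined in Section S1.5.
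3. The predictor $f_{\rm unif}$ has the remaining weight, which is at least $1/3$.

Set $E_{\rm uni}=\prod_rE_r$. Only one factor changes at each time, so this is a test martingale. It uses no knowledge of $K$, $m$ or future arrivals. Cross-talk takes place because the data of all strata reweight the same predictors.

**A GRO guarantee for any number of strata** Define
$$\Phi(K,L)=\begin{cases}K\log(eL/K),&K\le L,\\ L\,\log(eK/L)\,\min\{\log(eK/L),\,L\},&K\ge L.\end{cases}$$
Let $K_r=\#\{k:m_k\ge2^r\}$. Put $\psi_r=K_r$ if $K_r\le2^r$ and $\psi_r=\Phi(K_r,2^r)$ otherwise, and let $\Psi=\sum_r\psi_r$.

**Theorem 2.3.** *For every $K$, every design and every $\theta\in([0,1]^2)^K$:*

*(a) $R(E_{\rm uni};\theta)\le C\sum_k\log(1+m_k)$.*

*(b) $R(E_{\rm uni};\theta)\le R^{\rm sep}(\theta)+C\sqrt m$.*

*(c) With $B(\theta)=\sum_k\rho_{m_k}(G_\theta)$,*
$$B(\theta)-C\Psi\le R^{\rm perm}(\theta)\le\bar R(E_{\rm uni};\theta)\le B(\theta)+C\Psi.$$
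*For balanced designs the last inequality also holds with $R$ in place of $\bar R$. For all designs, $\Psi\le C\min\{\sqrt m,\ \Phi(K,\max_km_k)\}$.*

Part (a) is the guarantee of TG with its dependence on the strata made explicit. Parts (b) and (c) remain informative when that guarantee is linear in $m$.

A cross-talk hypothesis, such as a common odds ratio or at most $s$ strata with an effect, is a set $\Theta$ of parameter vectors that is closed under relabelling. Since a maximum is at least an average, part (c) gives the following.

**Corollary 2.4.** *For a balanced design and every such $\Theta$, with $\rho^*=\sup_{\theta\in\Theta}\rho_L(G_\theta)$,*
$$K\rho^*-C\Phi(K,L)\le\inf_E\sup_{\theta\in\Theta}R(E;\theta)\le\sup_{\theta\in\Theta}R(E_{\rm uni};\theta)\le K\rho^*+C\Phi(K,L).$$

If $K/L\to\infty$ then $\Phi(K,L)=o(K)$. So if also $\rho^*$ stays bounded away from zero, the minimax regret is $(1+o(1))K\rho^*$. One test martingale attains this leading constant for all such $\Theta$ at once.

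The gain can be linear in $m$. Take $n_a=n_b=1$ and $L=2$, with half of the strata at $(\frac34,\frac14)$ and half at $(\frac14,\frac34)$. A first block is discordant with probability $5/8$. The second block then repeats it, reverses it, or equals $00$ or $11$, with probabilities $q=(8.2,1.8,3,3)/16$ averaged over strata. Here $4q$ is an e-variable, and betting it after a discordant first block earns $\frac58\sum q\log4q>0.106$ per stratum. Hence $\mathbf E\log E_{\rm uni}^{(m)}\ge0.106K-C\log(eK)$. The product process of TG, with $\mathrm{Beta}(0.18,0.18)$ priors, has expected logarithm
$$\tfrac54\big(0.7\log\tfrac{2.36}{1.36}+0.3\log\tfrac{0.36}{1.36}\big)K<-0.016K.$$

## 3 MATCHING LOWER BOUNDS

The rates $\Phi(K,L)$ and $\sqrt m$ cannot be improved, even by a test martingale that knows the design.

**Theorem 3.1.** *(a) For all $K,L\ge1$, every balanced design and every test martingale $E$,*
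$$\sup_\theta\big[\bar R(E;\theta)-R^{\rm perm}(\theta)\big]\ge c\,\Phi(K,L).$$

*(b) For every $m$ there is a design on which every test martingale $E$ has*
$$\sup_\theta\big[R(E;\theta)-R^{\rm sep}(\theta)\big]\ge c\sqrt m.$$

Together with Theorem 2.3, this gives for every balanced design
$$c\,\Phi(K,L)\le\inf_E\sup_\theta\big[R(E;\theta)-R^{\rm perm}(\theta)\big]\le C\,\Phi(K,L).$$
With few strata the price is $K\log(eL/K)$, which is the regime of TG. It peaks at order $\sqrt m$ when $K\asymp L$. It then equals $L\log^2(eK/L)$ until $K$ is exponential in $L$, after which it is of order $L^2\log K$. All proofs are in the appendix.

## 4 CONCLUSION AND FUTURE WORK

We have extended the growth guarantee for stratified count data to any number of strata, and found the optimal order of the price of learning how the strata are related. We have not sharpened the constant in front of $\log m$ for fixed $K$. We have not shown that $\Psi$ is optimal for each unbalanced design, and our lower bounds do not cover e-processes other than test martingales. Our mixture is very large, and finding an efficient version is a natural next step.

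## S1 PROOFS

### S1.1 Proof of Lemma 2.1

For (i), assume $D(q\|q')<\infty$. Then $\mathbf E_q\log S_{q'}=D(q\|q'^\circ)-D(q\|q')$, and $D(q\|q'^\circ)\ge\mathrm{gro}(q)$.

For (ii), redistribute each sum $S(z10)+S(z01)$ over the two blocks in proportions $\gamma_z$ and $1-\gamma_z$. Null laws give these blocks equal probability, so the result is an e-variable. Its expected logarithm exceeds that of $S$ by the stated sum. ∎

### S1.2 Proof of Lemma 2.2

(i) Consider one group, with $N=n_aL$ or $N=n_bL$ outcomes $X$ and success rate $z$. Append $N$ further independent outcomes, and let $T$ count the ones among all $2N$. The law $g_t$ of $X$ given $T=t$ does not depend on $z$. If $\lambda=L$, we use the $2N+1$ laws $g_t$, of which the law of $X$ is an exact mixture.

Let $\lambda<L$. By exchanging zeros and ones, which at most doubles the dictionary, assume $z\le1/2$. Let $s\in\{1,2,4,\dots\}$ be minimal with $Nz\le4\lambda s^2$. If $s\ge2$ then $Nz>\lambda s^2$, so in all cases $s\le\sqrt{N/\lambda}$.

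For $0<|u|\le s/2$, the characteristic function of $\mathrm{Bin}(N,z)$ at $2\pi u/s$ has modulus at most
$$\exp\big(-2Nz(1-z)\sin^2(\pi u/s)\big)\le e^{-4\lambda u^2}.$$
By Fourier inversion, every residue class modulo $s$ has $\mathrm{Bin}(N,z)$-probability in $[(1-\delta)/s,(1+\delta)/s]$, where $\delta=3e^{-4\lambda}$. Applying this to the appended outcomes gives
$$(1-\delta)P(X=x)\le s\,P(X=x,\ s\text{ divides }T)=s\sum_{t\in s\mathbb Z}P(T=t)\,g_t(x),$$
and the right side has total mass at most $1+\delta$.

For $t>64\lambda s^2$ we have $P(T=t)\le(2eNz/t)^t\le(e/8)^t\le e^{-t}$. These terms are therefore dominated by the single measure $s\sum_{64\lambda s^2<t\le2N}e^{-t}g_t$. It has mass at most $e^{-\lambda}$ and depends on $z$ only through $s$. So each $s$ requires at most $64\lambda s+2$ laws, and all $s$ together require at most $C\sqrt{N\lambda}$. Taking products over the two groups proves (i).

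(ii) The sum splits over the groups. In one group it is the conditional divergence of the first $N$ outcomes given the first $N'=N(1/2-1/L)$. This is convex in $h$, and every law concerned is a mixture of the $g_t$, so it suffices to treat $h=g_t$.

Let $Z_N$ count the ones among the first $N$ outcomes. Both $g_t$ and $f_{\rm unif}$ are exchangeable, and $Z_N$ is uniform under $f_{\rm unif}$. The conditional divergence thus equals
$$\log\frac{N+1}{N'+1}+H(Z_{N'})-H(Z_N),$$
where $H$ is entropy under $g_t$. The first term is at most $C$.

The counts are hypergeometric, with $\mathrm{Var}\,Z_{N'}\le\mathrm{Var}\,Z_N=:v$. Hence $H(Z_{N'})\le\frac12\log(2\pi e(v+\frac1{12}))$, by the maximum entropy bound for integer variables. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). So the characteristic function of $Z_N$ at $\xi$ has modulus at most $e^{-2v\sin^2(\xi/2)}$. By inversion, its point probabilities are at most $C/\sqrt{1+v}$, which gives $H(Z_N)\ge\frac12\log(1+v)-C$. ∎

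### S1.3 Theorem 2.3: part (a) and the upper bounds in (c)

By Lemmas 2.1(i) and 2.2(ii), $f_{\rm unif}$ has regret at most $CK_r$ on level $r$. Since $E_r\ge M_{r,f_{\rm unif}}/3$, and $E_r=1$ when $K_r=0$,
$$\text{the regret of }E_r\text{ on level }r\text{ is at most }CK_r.\tag{1}$$
Summing over $r$ proves (a).

Call level $r$ *crowded* if $\kappa:=K_r/2^r>1$. On a crowded level take $\lambda_r=\min\{\lceil\log e\kappa\rceil,2^{r+1}\}$. Its dictionary satisfies
$$d\le C2^r\lambda_r\le CK_r,\qquad K_r\varepsilon\le C2^r.\tag{2}$$
If $\sum_tw_t\le K_r(1+\varepsilon)+d$, then concavity of the logarithm gives
$$-\log\pi(\lambda_r,w)\le C\lambda_r+2d\log(2+CK_r/d)\le C2^r\lambda_r\log e\kappa\le C\psi_r.\tag{3}$$
The second step uses (2) and the fact that the middle expression increases in $d$.

Let $G=G_\theta$. After a uniform relabelling each stratum has law $f_G$, so $\bar R(M_G;\theta)=B(\theta)$. On a crowded level set $w_t=1+\lfloor K_r\int\nu_t\,dG\rfloor$. Lemma 2.2(i) gives
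$$f_G\le(1+\varepsilon+d/K_r)f_{\lambda_r,w}$$
on $2^{r+1}$ blocks. By Lemma 2.1(i) and the chain rule, $f_{\lambda_r,w}$ loses at most $K_rD(f_G\|f_{\lambda_r,w})\le K_r\varepsilon+d$ to $M_G$ on this level. By (2) and (3), $E_r$ loses at most $C\psi_r$. On the other levels (1) gives the same bound. Hence $\bar R(E_{\rm uni};\theta)\le B(\theta)+C\Psi$.

This argument bounds $E_{\rm uni}$ below by a constant times a separable test martingale. In a balanced design, separable test martingales have $R=\bar R$, so the bound holds without averaging.

It remains to bound $\Psi$. We have $K_r\le m/2^r$. A crowded level has $4^r<m$ and $\psi_r\le2^r\log^2(em/4^r)$, while any other level has $\psi_r\le\min\{2^r,m/2^r\}$. Summing gives $\Psi\le C\sqrt m$.

Next let $L=\max_km_k$, and let $r_1$ be the largest $r$ with $2^r\le\min(K,L)$. Since $\psi_r$ increases in $K_r$,
$$\psi_{r_1-s}\le2^{-s}(s+2)^2\,\Phi(K,\min(K,L)),\qquad0\le s\le r_1.$$
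Nonempty levels above $r_1$ exist only if $K<L$. There are at most $1+\log_2(L/K)$ of them, each with $\psi_r\le K$. Thus $\Psi\le C\Phi(K,L)$. ∎

### S1.4 Theorem 2.3: the lower bound in (c)

Let $\sigma$ be uniform, $\vartheta_k=\theta_{\sigma(k)}$, and $X_k$ the data of stratum $k$. Write $\mathrm{TC}(X)=\sum_kH(X_k)-H(X)$ for the divergence of their joint law from the product of its marginals, which are $f_G$ with $G=G_\theta$. Apply Lemma 2.1(i) at every time, with $q$ the conditional law of the block given the whole past and $q'$ the prediction of $f_G$. The chain rule gives
$$R^{\rm perm}(\theta)\ge B(\theta)-\mathrm{TC}(X).$$
We show that $\mathrm{TC}(X)\le C\Psi$.

Let *class* $r$ consist of the $J_r$ strata with $2^r\le m_k<2^{r+1}$, ignoring empty classes. Prolong these strata to $2^{r+1}$ blocks, which can only increase TC. Use the dictionary with $\lambda_r$ if level $r$ is crowded and with $\lambda=1$ otherwise, and call its parameters $d_r,\varepsilon_r$.

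Given $\sigma$ and $X$, draw labels $T_k$ independently, with probabilities proportional to $\nu_t(\vartheta_k)h_t(X_k)$. By Lemma 2.2(i), $P(X_k=x,T_k=t\mid\vartheta_k)\le\nu_t(\vartheta_k)h_t(x)$. For $k$ in class $r$, Jensen's inequality then gives
$$I(X_k;\vartheta_k\mid T_k)\le\mathbf E\log\frac{P(X_k\mid T_k,\vartheta_k)}{h_{T_k}(X_k)}\le\mathbf E\log\frac{\nu_{T_k}(\vartheta_k)}{P(T_k\mid\vartheta_k)}\le\varepsilon_r.$$
Also $H(X\mid T)\ge H(X\mid T,\sigma)=\sum_kH(X_k\mid T_k,\vartheta_k)$. Therefore
$$\mathrm{TC}(X)\le\mathrm{TC}\big((X_k,T_k)_k\big)\le\mathrm{TC}(T)+\sum_rJ_r\varepsilon_r.$$

Let $\hat P_r$ be the empirical law of the labels in class $r$, and let $P_r=\mathbf E\hat P_r$. The law of $T$ is invariant under permutations within classes, so given all $\hat P_r$ it is uniform over arrangements. A type $\hat P$ of length $J$ on $d$ letters has at least $e^{JH(\hat P)}/\binom{J+d-1}{J}$ arrangements (Cover and Thomas, 2006, Section 11.1). Hence
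$$\mathrm{TC}(T)\le\sum_r\Big[\log\tbinom{J_r+d_r-1}{J_r}+J_r\,\mathbf ED(\hat P_r\|P_r)\Big].$$
Within a class, the indicators of $T_k=t$ have nonpositive covariances, because the $\vartheta_k$ are drawn without replacement. So $\mathbf E\chi^2(\hat P_r\|P_r)\le d_r/J_r$, and $\mathbf ED(\hat P_r\|P_r)\le\log(1+d_r/J_r)$. The entropy bound on binomial coefficients now yields
$$\mathrm{TC}(X)\le\sum_r\big[2J_r\log(1+d_r/J_r)+d_r\log(1+J_r/d_r)+J_r\varepsilon_r\big].$$

On a crowded level the summand is at most $C\psi_r$, by $J_r\le K_r$, (2) and (3). The other levels are those with $r\ge r_0$, for some $r_0$. For $r=r_0+s$ we have $d_r\le C2^r$, and $1+d_r/J_r\le4^s(1+4^{-s}d_r/J_r)$. So the summand is at most $C(1+s)J_r+C2^{r_0-s}$. Finally,
$$\sum_{s\ge0}(1+s)J_{r_0+s}=\sum_{r\ge r_0}K_r\le\Psi,$$
and $2^{r_0}\le2\Psi$, since either $r_0=0$ or level $r_0-1$ is crowded. ∎

### S1.5 Theorem 2.3: part (b)

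**The families.** Fix $r,\lambda,w,i$. For an index $\ell$ of level $r$ and a history $x$ of $\ell-1$ blocks, let $\bar\pi_t(x)\propto w_th_t(x)$ be normalized over $t$. Put
$$e_t(x)=D\big(h_t(\cdot|x)\|f_{\rm unif}(\cdot|x)\big),\qquad j_t(\ell)=\sum_xh_t(x)\Big[e_t(x)+\sum_s\bar\pi_s(x)e_s(x)\Big].$$
By Lemma 2.2(ii),
$$\sum_{t,\ell}w_tj_t(\ell)=2\sum_{t,\ell,x}w_th_t(x)e_t(x)\le C\sum_tw_t.\tag{4}$$

For each $t$, group the indices of the level by the value of $\lfloor i^{10}\sum_{\ell'\le\ell}j_t(\ell')/\sum_{\ell'}j_t(\ell')\rfloor$, using one group if the denominator vanishes. This gives at most $i^{10}+1$ intervals. Without its first point, each interval carries at most a fraction $i^{-10}$ of $\sum_\ell j_t(\ell)$.

A member of $\mathcal F(\lambda,w,i)$ is specified by a nonincreasing function $\tilde W_t(\ell)$ for each $t$. This function is constant on the intervals for $t$ and takes values in the grid
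$$\{w_t(1+1/i)^s:s\in\mathbb Z\}\cap[w_t/i^2,\,4w_t].$$
At index $\ell$, the member predicts with the conditional law of $\sum_t\tilde W_t(\ell)h_t$. The grid has $A\le Ci\log(ei)$ points, so
$$\log|\mathcal F(\lambda,w,i)|\le dA\log(i^{10}+2)\le Cd\,i\log^2(ei).\tag{5}$$

**Choice of a member.** By (1), uncrowded levels cost at most $C\sqrt m$ in total. Fix a crowded level, and restrict all sums over $k$ to its $K_r$ strata. Take $\lambda=\lambda_r$, $i=\lceil\kappa^{1/3}\rceil$ and $w_t=1+\lfloor\sum_k\nu_t(\theta_k)\rfloor$. Then (3) applies, and $\sum_tw_t\le CK_r$. Define
$$W_t(\ell)=\frac{w_t}{i^2}+\sum_{k:m_k\ge\ell}\nu_t(\theta_k)\in[w_t/i^2,\,2w_t].$$
Let $\tilde W_t(\ell)$ be the value of $W_t$ at the start of the interval containing $\ell$, rounded up to the grid.

Put $F_\ell=\sum_{k:m_k\ge\ell}p_{\theta_k}$ and $F'_\ell=\sum_tW_t(\ell)h_t\ge F_\ell$. Given $x$, let $q,q',\tilde q$ be the conditional laws of block $\ell$ under $F_\ell$, $F'_\ell$ and $\sum_t\tilde W_t(\ell)h_t$. Any separable test martingale earns at most $\sum_{\ell,x}F_\ell(x)\,\mathrm{gro}(q)$ on the level. By Lemma 2.1(i), our member falls short of this by at most
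$$\sum_{\ell,x}F_\ell(x)D(q\|\tilde q)\le2\sum_{\ell,x}F_\ell(x)D(q\|q')+\sum_{\ell,x}F'_\ell(x)\chi^2(q'\|\tilde q).\tag{6}$$
Here we used the variational inequality $\mathbf E_q\log(q'/\tilde q)\le D(q\|q')+\log\mathbf E_{q'}[q'/\tilde q]$. We show that both sums on the right are at most $CK_r/i^2$.

**The first sum.** Let $F$ be the sum over $k$ of the laws $p_{\theta_k}$ on strings of $\min(m_k,2^{r+1})$ blocks, each followed by a stop symbol. Form $F'$ by replacing $p_{\theta_k}$ with $\sum_t\nu_t(\theta_k)h_t$ and adding $i^{-2}\sum_tw_th_t$ on strings of full length. Then $F\le F'$, and their masses are $K_r$ and $Z\le K_r(1+\varepsilon)+CK_r/i^2$. Apply the chain rule, dropping the nonnegative terms for stopping decisions and for other levels. The first sum is at most
$$K_rD(F/K_r\,\|\,F'/Z)\le K_r\log(Z/K_r)\le CK_r/i^2,$$
where the last step uses (2) and $i^2\le4\kappa$.

**The second sum.** Let $\pi_t\propto W_t(\ell)h_t(x)$, $z_t=\tilde W_t(\ell)/W_t(\ell)\in[1,4i^2]$ and $\bar z=\sum_t\pi_tz_t$. Abbreviate $q_t=h_t(\cdot|x)$. Then
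$$\tilde q\ge q'/\bar z,\qquad\tilde q-q'=\bar z^{-1}\sum_t\pi_t(z_t-1)(q_t-q').$$
Since $\sum_t\pi_t(\sqrt{q_t}+\sqrt{q'})^2\le4q'$, Cauchy–Schwarz gives
$$\chi^2(q'\|\tilde q)\le4\sum_t\pi_t(z_t-1)^2\big\|\sqrt{q_t}-\sqrt{q'}\big\|_2^2\le8\sum_t\pi_t(z_t-1)^2\Big[e_t(x)+\sum_s\pi_se_s(x)\Big].$$
The second step uses the triangle inequality through $f_{\rm unif}(\cdot|x)$, and that squared Hellinger distance is convex and at most KL divergence. Note also that $F'_\ell(x)\pi_t\le2w_th_t(x)$.

Call $(t,\ell)$ *bad* if $z_t>1+1/i$. By (4), the other pairs contribute at most $CK_r/i^2$. A bad index is never the first of its interval, and the rounded value of $W_t$ must change within that interval. For each $t$ this happens in at most $A\le Ci^2$ intervals. Using $\pi_s\le2i^2\bar\pi_s(x)$ and (4), the bad pairs contribute at most
$$Ci^6\sum_{(t,\ell)\text{ bad}}w_tj_t(\ell)\le Ci^{6+2-10}K_r=CK_r/i^2.$$

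**Conclusion.** Adding the mixture costs from (3) and (5), a crowded level costs at most $C2^r\kappa^{1/3}\log^3(e\kappa)$. With $y=m/4^r\ge\kappa>1$, this is at most $C\sqrt m\,y^{-1/6}\log^3(ey)$. These values of $y$ lie on a geometric sequence, so the sum over levels is at most $C\sqrt m$. ∎

### S1.6 Proof of Theorem 3.1

We may assume that all bets of $E$ are positive, since otherwise its regret is infinite at interior $\theta$. Steps 1–4 apply to any design with all $m_k\ge L$, and to any integer $1\le U\le L$.

**Step 1: orthogonal polynomials.** Write a success rate as $z=(1+\cos\xi)/2$ with $\xi$ uniform on $[0,\pi]$, so that $z\sim\mathrm{Beta}(\frac12,\frac12)$. The functions $\varphi_0=1$ and $\varphi_u=\sqrt2\cos u\xi$ are orthonormal polynomials in $z$. Write $\varphi[x]$ for the posterior mean of $\varphi$ given outcomes $x$.

For $N$ outcomes, the operator $\varphi\mapsto\mathbf E(\varphi[x]\mid z)$ is self-adjoint. It maps $z^u$ to a polynomial of degree at most $u$, in which $z^u$ has coefficient
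$$\tau_u(N)=\prod_{i=0}^{u-1}\frac{N-i}{N+1+i}.$$
So the $\varphi_u$ are its eigenfunctions (see Diaconis et al., 2008), and the $\varphi_u[x]$ are orthogonal with $\mathbf E\varphi_u[x]^2=\tau_u(N)$. For $u>N$ we have $\tau_u(N)=0$. For $u\le N$ and $N\ge1$,
$$\tau_u(N-1)=(1-u^2/N^2)\,\tau_u(N),\qquad\tau_u(N)\ge4^{-u^2/N}.\tag{7}$$
The inequality follows from the identity and $\tau_u(\infty)=1$, because
$$-\log\tau_u(N)\le\int_N^\infty-\log(1-u^2/y^2)\,dy\le\frac{u^2}N\sum_{i\ge1}\frac1{i(2i-1)}=\frac{u^2}{N}\log4.$$

Now take $N-1$ outcomes $x$, and put $\hat z=\mathbf E(z\mid x)$ and $V=\hat z(1-\hat z)$. Let $\delta_u=\varphi_u[x1]-\varphi_u[x0]$ and $\bar\varphi_u=(\varphi_u[x1]+\varphi_u[x0])/2$. We claim that, for $u\le N$ and $v\le N/8$,
$$\mathbf EV\delta_u^2=\frac{u^2}{N^2}\tau_u(N),\qquad\mathbf EV\delta_u\bar\varphi_u=0,\qquad\mathbf EV\bar\varphi_v^2\ge\frac{\tau_v(N)}{36}.\tag{8}$$
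The first expression is the variance of a martingale increment, so it follows from (7). The second vanishes because $2\delta_u\bar\varphi_u=\varphi_u[x1]^2-\varphi_u[x0]^2$ changes sign when zeros and ones are exchanged.

For the third, the $H_v=\varphi_v[x]/\sqrt{\tau_v(N-1)}$, $v<N$, are orthonormal polynomials in the symmetric variable $X=2\hat z-1$. Hence $XH_v=\alpha_{v+1}H_{v+1}+\alpha_vH_{v-1}$, with $\alpha_0=\alpha_N=0$. The leading coefficient of $\varphi_v[x]$ in $X$ is $l_vN^v/\prod_{i<v}(N+i)$, where $l_0=1$ and $l_v=2^{v-1/2}$ for $v\ge1$. Comparing leading coefficients gives
$$\alpha_{v+1}=\frac{l_v}{l_{v+1}}\cdot\frac{\sqrt{(N+v)(N-1-v)}}N\le\frac{l_v}{l_{v+1}}.$$
Thus $\mathbf EX^2H_v^2\le3/4$. Since $V=(1-X^2)/4$, it follows that $\mathbf EV\varphi_v[x]^2\ge\tau_v(N-1)/16$. Finally $\bar\varphi_v=\varphi_v[x]+(\frac12-\hat z)\delta_v$, so the triangle inequality gives
$$(\mathbf EV\bar\varphi_v^2)^{1/2}\ge\Big(\tfrac14\sqrt{63/64}-\tfrac1{16}\Big)\sqrt{\tau_v(N)}\ge\tfrac16\sqrt{\tau_v(N)}.$$

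**Step 2: a random population.** Let $G_0$ be the product of two $\mathrm{Beta}(\frac12,\frac12)$ laws, and $f_0=f_{G_0}$. From now on, square brackets denote posterior means under $G_0$. We use the modes
$$\mathcal M=\{(u,v):U/2<u\le U,\ 0\le v\le U/(16n_a)\},\qquad|\mathcal M|\ge cU^2.$$
Put $\varphi_{uv}=\varphi_u(\xi_a)\varphi_v(\xi_b)$. After $\ell$ blocks, the $\varphi_{uv}[x]$ are orthogonal under $f_0$, with squared norms $s_{uv}(\ell)=\tau_u(n_a\ell)\tau_v(n_b\ell)$.

Let $\Gamma=2\mathrm{Fej}_{2U}-\mathrm{Fej}_U$ be the de la Vallée Poussin kernel, where $\mathrm{Fej}_N(\xi)=\sum_{|u|<N}(1-|u|/N)\cos u\xi\ge0$. On the grid $\zeta_i=2\pi i/(4U)$, $i\in[4U]$, we have
$$\frac1{4U}\sum_i|\Gamma(\xi-\zeta_i)|\le3,\qquad\frac1{4U}\sum_i\varphi_u(\zeta_i)\Gamma(\xi-\zeta_i)=\varphi_u(\xi)\quad(u\le U).$$
Both hold because the grid integrates trigonometric polynomials of degree below $4U$ exactly.

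Let $\eta\le1/36$ be a constant chosen below. Draw $\beta_{ii'}$ independently with density $\eta^{-1}\cos^2(\pi\beta/(2\eta))$ on $[-\eta,\eta]$, which has Fisher information $\pi^2/\eta^2$. Let $g_\beta$ be the function
$$(4U)^{-2}\sum_{i,i'}\beta_{ii'}\Gamma(\xi_a-\zeta_i)\Gamma(\xi_b-\zeta_{i'})$$
minus its $G_0$-mean. The displayed function is bounded by $9\eta$. So $|g_\beta|\le1/2$, and by Bernstein's inequality $g_\beta$ is $18\eta U$-Lipschitz in each angle.

Given $\beta$, draw the $\theta_k$ independently from $G_\beta=(1+g_\beta)G_0$. Each stratum then has law $f_\beta(x)=f_0(x)(1+g_\beta[x])$.

The derivative of $g_\beta$ in the direction $(\varphi_u(\zeta_i)\varphi_v(\zeta_{i'}))_{i,i'}$ is $\varphi_{uv}$. For $(u,v)\in\mathcal M$ these directions are orthogonal, with squared norm $16U^2$. In these directions, the prior information matrix is therefore $J$ times the identity, where $J=16\pi^2U^2/\eta^2$. Since $f_\beta\ge f_0/2$, the Fisher information matrix of $\ell$ blocks of a stratum is at most $\mathrm{diag}(2s_{uv}(\ell))$.

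Let $I_{uv}(j)$ be the sum over strata of $s_{uv}$, evaluated at the number of blocks each has received by time $j$. Note that $I_{uv}(0)=0$.

**Step 3: the loss on one block.** Let $\Delta_j$ be the expected logarithm of the $j$-th bet of $M_{G_\beta}$ minus that of $E$, and let block $j$ have index $\ell$. Let $x$ range over the first $\ell$ blocks of its stratum with the last outcome of each group removed. Let $\hat z_a,\hat z_b,V_a,V_b$ be as in Step 1, and put
$$q^+=\hat z_a(1-\hat z_b),\qquad q^-=(1-\hat z_a)\hat z_b,\qquad\omega_x(\beta)=\log\frac{1+g_\beta[x10]}{1+g_\beta[x01]}.$$

In Lemma 2.1(ii), the log odds of $\gamma$ equal $\log(q^+/q^-)+\omega_x$, with $|\omega_x|\le\log3$. Write those of $\hat\gamma$ as $\log(q^+/q^-)+\hat\omega_x$. Clip $\hat\omega_x$ to $[-\log3,\log3]$, which only lowers kl. On this interval, the second derivative of kl in $\hat\omega_x$ is at least $q^+q^-/(3(q^++q^-)^2)$. Since $f_\beta\ge f_0/2$, $q^++q^-\le1$ and $q^+q^-=V_aV_b$, we obtain
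$$\Delta_j\ge\frac1{12}\sum_xf_0(x)V_aV_b\,\mathbf E(\hat\omega_x-\omega_x)^2.\tag{9}$$

For fixed $x$, $\hat\omega_x$ depends only on the earlier data of the other strata. The van Trees inequality (Gill and Levit, 1995) states that, for any direction, the mean squared error is at least the squared prior mean of the directional derivative of the target, divided by the prior information plus the mean Fisher information in that direction. Optimizing over combinations of our directions gives
$$\mathbf E(\hat\omega_x-\omega_x)^2\ge\sum_{\mathcal M}\frac{\mu_{uv}(x)^2}{J+2I_{uv}(j-1)},\qquad\mu_{uv}=y^+\varphi^+-y^-\varphi^-.\tag{10}$$
Here $\varphi^+=\varphi_{uv}[x10]$ and $y^+=\mathbf E(1+g_\beta[x10])^{-1}\ge2/3$. The quantities $\varphi^-$ and $y^-$ are defined likewise with $x01$.

We claim that, for each $(u,v)\in\mathcal M$,
$$\sum_xf_0(x)V_aV_b\,\mu_{uv}(x)^2\ge c\,\big(s_{uv}(\ell)-s_{uv}(\ell-1)\big).\tag{11}$$
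If $u>n_a\ell$ the right side is zero. Otherwise $\ell>U/(2n_a)$, so $v\le\ell/8$ and (8) applies in both groups.

We have $\varphi^+-\varphi^-=\delta_u\bar\varphi_v-\bar\varphi_u\delta_v$, where $u$ refers to group $a$ and $v$ to group $b$. The groups are independent under $f_0$, so by (8) the cross term in the square vanishes, and
$$\sum_xf_0V_aV_b(\varphi^+-\varphi^-)^2\ge\frac{u^2}{36n_a^2\ell^2}\,s_{uv}(\ell).\tag{12}$$

Next we bound $y^+-y^-$. We have $|d\xi/dz|=(z(1-z))^{-1/2}$, and concavity of $z(1-z)$ then gives $|\xi(z)-\xi(\hat z)|\le2|z-\hat z|/\sqrt V$. So in one group, a function $g$ that is $18\eta U$-Lipschitz in $\xi$ satisfies
$$|g[x1]-g[x0]|=\frac{|\mathrm{Cov}(g,z\mid x)|}V\le\frac{36\eta U\,\mathrm{Var}(z\mid x)}{V^{3/2}}\le\frac{36\eta U}{\ell\sqrt V}.$$
Apply this in each group, passing from $x10$ to $x01$ through $x00$. Since $|g_\beta|\le1/2$ and $V_a+V_b\le q^++q^-$,
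$$V_aV_b(y^+-y^-)^2\le C(\eta U/\ell)^2(q^++q^-).$$
Moreover $\sum_xf_0\,(q^+(\varphi^+)^2+q^-(\varphi^-)^2)\le s_{uv}(\ell)$. Hence
$$\sum_xf_0V_aV_b(y^+-y^-)^2\min_\pm(\varphi^\pm)^2\le C(\eta U/\ell)^2s_{uv}(\ell),\tag{13}$$
with $C$ independent of $\eta$.

Now $|\mu_{uv}|\ge\frac23|\varphi^+-\varphi^-|-|y^+-y^-|\min_\pm|\varphi^\pm|$, and $u>U/2$. For a small enough constant $\eta$, (12) and (13) show that the left side of (11) is at least $c(U/\ell)^2s_{uv}(\ell)$. Removing the outcomes of the last block one at a time in (7) gives
$$s_{uv}(\ell)-s_{uv}(\ell-1)\le(n_a+n_b)(U/\ell)^2s_{uv}(\ell).$$
This proves (11).

**Step 4: summation.** Combining (9)–(11), telescoping with $y\ge\log(1+y)$, and using $s_{uv}(m_k)\ge e^{-3U^2/L}$ from (7), we get
$$\sum_j\Delta_j\ge c\sum_{\mathcal M}\sum_j\frac{I_{uv}(j)-I_{uv}(j-1)}{J+2I_{uv}(j-1)}\ge c\sum_{\mathcal M}\log\Big(1+\frac{2I_{uv}(m)}J\Big)\ge cU^2\log\Big(1+\frac{cKe^{-3U^2/L}}{U^2}\Big).$$

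If $K\le L$, take $U=\lfloor\sqrt K\rfloor$. The bound is then at least $cK$.

If $K\ge L$, put $\lambda=\log(eK/L)$ and $U=\max\{1,\lfloor\sqrt{L\min(\lambda,L)/6}\rfloor\}$. Then
$$L\min(\lambda,L)/24\le U^2\le L(1+\lambda/6).$$
The last logarithm is thus at least $\log(1+ce^{\lambda/3})\ge c\lambda$, and the bound is at least $c\,\Phi(K,L)$.

The sum $\sum_j\Delta_j$ is the mean of $R(E;\theta)-R(M_{G_\beta};\theta)$ over $(\beta,\theta)$. Since $M_{G_\beta}$ is separable, part (b) follows by taking $K=L=\lfloor\sqrt m\rfloor$ and assigning the leftover blocks to these strata arbitrarily.

Given $\beta$, the vector $\theta$ is exchangeable, so the mean is unchanged when $R$ is replaced by $\bar R$. Also $\bar R(M_{G_\beta};\theta)\ge R^{\rm perm}(\theta)$. This proves (a) for $K\ge L$, and gives the lower bound $cK$ in (a) for $K\le L$.

**Step 5: few strata.** Let the design be balanced with $K\le L$. Divide $[\frac14,\frac34]^2$ into $\lceil\sqrt K\rceil^2$ equal squares and select $K$ of them. In each selected square draw one point independently, with rescaled $\cos^2$ densities in both coordinates. Assign these points to the strata by a uniform permutation.

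Consider a block with index $\ell>K$. Condition on the permutation and on all coordinates except $\theta_{a,k}$ for its stratum $k$. The prior information about $\theta_{a,k}$ is at most $CK$, and the Fisher information in the past is at most $C\ell$. The ratio $\gamma_z$ in Lemma 2.1(ii) has derivative at least $c$ in $\theta_{a,k}$, and all block probabilities are at least $c$. By Pinsker's and van Trees' inequalities, $E$ has mean regret at least $c/\ell$ on this block.

Now consider a competitor who knows the $K$ points but not the permutation. It copies the bets of $E$ on indices $\ell\le K$. After $K$ blocks of a stratum, it finds the grid coordinates $(\hat\imath_1,\hat\imath_2)$ of the square containing the empirical success rates, with the grid extended to the plane. It gives the point in square $(i_1,i_2)$ a weight proportional to $\prod_{s=1,2}(1+|i_s-\hat\imath_s|)^{-2}$. The normalizing constant is at most 9. On the remaining blocks it bets with the Bayes predictor for these weights.

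By Lemma 2.1(i) and the chain rule, its regret on those blocks is at most the expected negative log weight of the true point, hence at most
$$\log9+2\sum_{s=1,2}\mathbf E|i_s-\hat\imath_s|\le C.$$
The last bound holds because the empirical rates have standard deviation at most $1/(2\sqrt K)$, while the squares have side at least $1/(4\sqrt K)$.

The supremum in (a) is therefore at least $cK\log\frac{L+1}{K+1}-CK$. By Step 4 it is also at least $cK$. A fixed convex combination of these two bounds is at least $cK\log(eL/K)$. ∎
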